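\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\op}{\mathrm{op}}

\title{Memorization Limits of Uniform Matrix Product States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A uniform matrix product state (u-MPS) of bond dimension $D$ has on the order of $D^2$ parameters, which suggests that it could memorize a string of length about $D^2$. We show that the true limit is linear in $D$. For almost every string of length $n$, every u-MPS with $D\le(1/4-\epsilon)n$ gives that string probability $\exp(-\Omega(n/\log n))$ among strings of the same length, whereas $D=\lfloor n/2\rfloor+1$ permits probability one. Throughout the first range the best achievable negative log likelihood is $\Theta(n\log(n/D)/\log n)$, and we find its leading constant when $D$ is sublinear but equal to $n^{1-o(1)}$. The same method shows that imitating a non-uniform MPS of bond dimension $\chi$ requires $D=\Theta(n\chi)$ in the worst case, even when total variation error close to one is allowed. The lower bounds come from one matrix, which records all the ways to cut a string into pieces and reconnect them. They hold for arbitrary complex weights, and the memorization bound extends to hidden quantum Markov models.
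\end{abstract}

\section{Introduction}
\label{sec:intro}

Matrix product states (MPS) are used as generative models in two forms. The fixed-length model of \citet{han2018} has a separate core tensor at each position. The \emph{uniform} MPS (u-MPS) of \citet{miller2021} shares one core among all positions, and therefore defines a distribution $P_n$ on strings of each length $n$. Miller et al.\ observed that their model generalizes well from small training sets, and that it needed no positional encoding to sample strings of a prescribed length.

In this work we ask the complementary question: \emph{how much can a u-MPS memorize?} The simplest case is a training set consisting of one string $s$ of length $n$. A non-uniform MPS fits this with bond dimension one. A u-MPS has to keep track of position by itself, but it has several resources for doing so. It has order $D^2$ parameters of unlimited precision, its amplitudes can cancel, and $P_n$ is normalized over strings of length $n$ only, so that errors can be pushed to other lengths at no cost.

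Counting parameters rules out memorization only for $D\ll\sqrt n$. We show that it remains impossible until $D$ is proportional to $n$. For a typical string over an alphabet of size $d$, and for $D\to\infty$ with $D=o(n)$, the best achievable loss $\Loss_D(s)=\inf(-\log P_n(s))$ satisfies
\begin{equation}
\label{eq:law}
(1-o(1))\,\frac{\log(n/D)}{\log n}\ \le\ \frac{\Loss_D(s)}{n\log d}\ \le\ (1+o(1))\,\frac{\log(n/D)}{\log D}.
\end{equation}
Here $n\log d$ is the loss of uniform guessing. For example, a u-MPS with $D=n^{0.9}$ has about $n^{1.8}$ parameters, yet no training procedure can bring its loss on one random string asymptotically below a tenth of the loss of guessing. One ninth is achievable.

\paragraph{Summary of Contributions}
We prove a general inequality bounding the overlap of a u-MPS with any distribution whose short substrings reveal their own positions (Theorem~\ref{thm:general}). From it we obtain the optimal loss on a typical string up to constant factors for every $D\le(1/4-\epsilon)n$, together with Equation~\ref{eq:law} (Theorem~\ref{thm:loss}). We also determine, up to a factor of two, the worst-case cost of replacing a non-uniform MPS by a uniform one (Theorem~\ref{thm:uniform}). The memorization bound applies without change to hidden Markov models (HMM) and hidden quantum Markov models (HQMM), and with half the loss to all weighted finite automata (WFA) that define distributions (Corollary~\ref{cor:models}).

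\paragraph{Related Work}
The closest earlier results concern \emph{automatic complexity}, the number of states an unweighted automaton needs to accept $s$ and no other string of the same length. \citet{shallit2001} introduced this quantity and proved a linear lower bound for almost all strings. For nondeterministic automata with a unique accepting path, \citet{hyde2015} gave the upper bound $\lfloor n/2\rfloor+1$, and \citet{kjos2021} showed that it is asymptotically attained by almost all strings. Our Proposition~\ref{prop:fold} is their construction with matrices on the edges. The lower bounds in this literature rearrange the loops of a path that revisits a state. A u-MPS need never revisit a state, and its paths can cancel, so that argument does not apply. Our threshold is smaller than that of \citet{kjos2021} by a factor of two, but it covers arbitrary weights and gives the rate at which the probability decays. Quantum and probabilistic variants of automatic complexity \citep{kjos2017,gill2024} ask that $s$ be distinguished from other strings, without asking that it carry much of the total probability. \citet{vieira2022} study the probability with which a small classical or quantum machine emits a given sequence, in a setting without conditioning on length.

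In the tensor network literature, \citet{perez2007} make the cores of a translation-invariant state uniform at the cost of a factor $n$ in bond dimension, and \citet{florido2025} develop a structure theory for u-MPS with boundaries. \citet{navascues2018} obtain lower bounds on uniform bond dimension from matrix polynomial identities and from the dimension of the linear span of all u-MPS (see also \citealp{delazzari2022}). As Section~\ref{sec:memorization} explains, the direct application of these tools to our problem gives a substantial loss only for $D\ll\sqrt n$, and otherwise an error of $1/(2D)!$ for $D$ up to order $n/\log n$.

Our proof uses two known ingredients. One is the bound on the rank of a tensor network across a cut, including cuts that interleave the two sides \citep{nisan1991,levine2018}. The other is the theorem of \citet{raz1995} that the matrix recording whether two matchings form a Hamiltonian cycle has only exponential rank, a phenomenon that also underlies fast algorithms for connectivity problems \citep{bodlaender2015}. To our knowledge, their combination and the resulting bounds are new.

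\section{Background}

Let $\Sigma$ be an alphabet of size $d\ge2$. A u-MPS of bond dimension $D$ consists of matrices $\A(a)\in\C^{D\times D}$ for $a\in\Sigma$ and vectors $\alpha,\omega\in\C^D$. With $\A(w)=\A(w_1)\cdots\A(w_n)$ for $w\in\Sigma^n$, its amplitudes and length-$n$ distribution are
\begin{equation}
f(w)=\alpha^T\A(w)\omega,\qquad P_n(w)=\frac{|f(w)|^2}{\Z_n},\qquad \Z_n=\sum_{w\in\Sigma^n}|f(w)|^2.
\end{equation}
We always assume $\Z_n>0$. A non-uniform MPS of bond dimension $\chi$ is defined in the same way, with a separate family of $\chi\times\chi$ matrices $\A^{(i)}(a)$ at each position $i$.

We write $\Loss_D(s)$ for the infimum of $-\log P_n(s)$ over all u-MPS of bond dimension at most $D$, where $n=|s|$. Logarithms are natural unless a base is shown. The uniform distribution has bond dimension one, so $\Loss_D(s)\le n\log d$. Our lower bounds allow complex parameters, while our constructions for strings use non-negative ones, so the results on $\Loss_D$ hold over either $\mathbb R$ or $\C$.

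The \emph{fidelity} of two distributions is $F(P,\pi)=\sum_w\sqrt{P(w)\pi(w)}$. Their total variation distance is at least $1-F(P,\pi)$. If $\pi$ is $P$ conditioned on a set $S$, then $F(P,\pi)^2=P(S)$.

For matrices we use the operator norm $\|\cdot\|_{\op}$, the Frobenius norm $\|\cdot\|_F$, and the inner product $\langle B,M\rangle=\Tr(B^\dagger M)$. The sum of the singular values of $M$ is at most $\sqrt{\rank M}\,\|M\|_F$, and hence
\begin{equation}
\label{eq:holder}
|\langle B,M\rangle|^2\le\|B\|_{\op}^2\,\rank(M)\,\|M\|_F^2.
\end{equation}
We also use that the rank of an entrywise product of matrices is at most the product of their ranks.

\section{Memorization with u-MPS}
\label{sec:memorization}

The obvious way to make an MPS uniform is to attach a counter with $n+1$ states. Conditioning on length allows this counter to be folded in half.

\begin{proposition}
\label{prop:fold}
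For $n\ge2$, the amplitudes on $\Sigma^n$ of any non-uniform MPS of bond dimension $\chi$ are those of a u-MPS of bond dimension $(\lfloor n/2\rfloor+1)\chi$. In particular, $\Loss_D(s)=0$ for every $s\in\Sigma^n$ when $D>n/2$.
\end{proposition}

The proof is in Appendix~\ref{app:uniform}. The folded model gives nonzero amplitude to many unwanted strings, all of which have the wrong length. This illustrates why lower bounds are difficult. The usual Hankel matrix argument joins a prefix of $s$ to a suffix of $s$, and unless the two fit together exactly, the result has a length about which $P_n$ says nothing. The effect can be large: the string $0^{n/2}1^{n/2}$ can be memorized with $O(\sqrt n)$ states \citep{shallit2001}.

The methods of \citet{navascues2018} give two partial answers. First, $f$ is a polynomial in the parameters of the model, so its restriction to $\Sigma^n$ lies in a fixed subspace with one spanning vector for each monomial. This subspace has dimension at most $D^2\binom{n+dD^2}{n}$. If $\Pi$ is its orthogonal projector, then $P_n(s)\le\Pi_{ss}$, and $\sum_s\Pi_{ss}$ is the dimension. For fixed $d$ and $D=o(\sqrt n)$ the dimension is $e^{o(n)}$, so almost every $s$ has $\Loss_D(s)=(1-o(1))n\log d$.

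Second, suppose $s$ begins with $2D$ distinct blocks of equal length. The signed sum of the products of any $2D$ matrices of size $D\times D$, taken over all orders, is zero \citep{amitsur1950}. Applying this to the blocks and using Cauchy--Schwarz gives $P_n(s)\le1-1/(2D)!$. Thus Proposition~\ref{prop:fold} is exactly optimal for a string with no repeated character. Over a fixed alphabet, however, distinct blocks must have logarithmic length, and in either case the error obtained is far too small to observe.

\section{Rewiring Matrices and u-MPS}
\label{sec:rewiring}

We now describe an inequality that closes this gap. We number the places where a string can be cut as $0,\ldots,n$, so that place $i$ follows the $i$th character.

Let $\pi$ be a target distribution on $\Sigma^n$ and let $r\ge1$. A set $G\subseteq\{0,\ldots,n-r\}$ is a set of \emph{$r$-anchors} for $\pi$ if the sets
\[
W_i=\{w_{i+1}\cdots w_{i+r}:\pi(w)>0\},\qquad i\in G,
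\]
are pairwise disjoint. In other words, the $r$ characters following an anchor tell us which anchor it is. When $\pi$ is concentrated on one string, we can take one anchor for each of its distinct substrings of length $r$.

For $k\ge1$, a \emph{cut pattern} is a sequence $0\le c_1<\cdots<c_{2k}\le n-r$ whose consecutive terms differ by at least $r$. It arranges a function $\phi:\Sigma^n\to\C$ into a matrix $\phi^{(c)}$. Rows are indexed by the characters in the intervals $(c_1,c_2],(c_3,c_4],\ldots,(c_{2k-1},c_{2k}]$, and columns by the remaining characters.

\begin{theorem}
\label{thm:general}
Let $\pi$ be a distribution on $\Sigma^n$ with a set $G$ of $r$-anchors, and let $k\ge1$ satisfy $2kr<g:=|G|$. Suppose that $\chi\ge1$ satisfies
\begin{equation}
\label{eq:flat}
\big\|(\sqrt\pi)^{(c)}\big\|_{\op}\le\chi^{-k}\quad\text{for every cut pattern $c$ contained in $G$.}
\end{equation}
Then every u-MPS of bond dimension $D$ satisfies
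\begin{equation}
\label{eq:general}
F(P_n,\pi)^2\le n\left(\frac{4D\,(n-2kr)}{\chi\,(g-2kr)^2}\right)^{2k}.
\end{equation}
\end{theorem}

Since $\sqrt\pi$ is a unit vector, Equation~\ref{eq:flat} always holds with $\chi=1$. Larger values of $\chi$ describe targets that carry correlations across every cut. The bound does not depend on the size of the alphabet.

We prove Theorem~\ref{thm:general} in Appendices~\ref{app:rewiring} and~\ref{app:general}, and explain the idea here for a single string $s$. Cut $s$ in $2k$ places, and use alternate pieces to index a row and a column of a matrix. An entry is computed by contracting the $2k$ bonds between the two sets of pieces. Because the cores are shared, all choices of cuts fit into one matrix of rank at most $D^{2k}$. Each choice contributes a diagonal entry $f(s)$, but there are only about $n^{2k}/(2k)!$ choices, so comparing the two numbers gives only $D\gtrsim n/k$.

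To recover the factor of $k$, we attach the pieces to the bonds in every possible order. This multiplies the number of diagonal entries by $k!^2$ and preserves the rank bound. It also creates entries over which we have no control, in which the pieces form several closed loops. There are likewise entries in which they form a string of the wrong length. Both kinds can be erased by multiplying entrywise with a matrix of low rank (Table~\ref{tab:factors}). We call the result the \emph{rewiring matrix}. Its rank is at most $n(2D)^{2k}$, while it has about $(n/2)^{2k}$ diagonal entries equal to $f(s)$. When $D<n/4$, most of its weight must therefore come from other strings of length $n$.

\begin{table}[t]
\caption{The rewiring matrix of a u-MPS is the entrywise product of three matrices.}
\label{tab:factors}
\begin{center}
\begin{tabular}{l|l|c}
\textbf{Factor} & \textbf{Entry} & \textbf{Rank at most}\\
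\midrule
Contraction & value of the reconnected network & $D^{2k}$\\
Connectivity & $1$ if the pieces form a single loop & $4^k$\\
Length & $1$ if the pieces have $n$ characters in total & $n$
\end{tabular}
\end{center}
\end{table}

\section{Optimal Loss and the Cost of Uniformity}
\label{sec:results}

\subsection{Optimal Loss}

In a random string, almost all substrings of length slightly above $\log_dn$ are distinct. Theorem~\ref{thm:general} can then be used with almost $n/\log_dn$ cuts, each of which costs the model a factor of order $n/D$ in probability.

\begin{theorem}
\label{thm:loss}
Fix $d\ge2$ and $0<\epsilon<1/4$, and let $D=D(n)\ge1$. As $n\to\infty$, the following hold for all but a vanishing fraction of the strings $s\in\Sigma^n$.
\begin{enumerate}
\item[(a)] If $D\le(1/4-\epsilon)n$, then $\Loss_D(s)=\Theta\big(n\log(n/D)/\log n\big)$, with constants depending only on $d$ and $\epsilon$.
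\item[(b)] If $D\to\infty$ and $D=o(n)$, then Equation~\ref{eq:law} holds. If also $D=n^{1-o(1)}$, then
\[
\Loss_D(s)=(1+o(1))\,\frac{n\log(n/D)}{\log_d n}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:loss}. The lower bounds also hold for explicit strings, such as prefixes of de Bruijn sequences of order $\lceil\log_dn\rceil$. The upper bound is attained by a simple model, which splits $s$ into blocks of length about $\log_dD$ and fits a bigram distribution to the blocks. In the last regime of Theorem~\ref{thm:loss}(b), therefore, no use of interference or of conditioning on length improves on a bigram table to leading order.

\subsection{Cost of Uniformity}

A non-uniform MPS has about $dn\chi^2$ parameters, as does a u-MPS with $D=\sqrt n\,\chi$. One might hope that this bond dimension suffices to imitate it, at least approximately. In fact the folded counter is optimal up to a factor of two.

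\begin{theorem}
\label{thm:uniform}
Fix $0<\epsilon<1/4$ and let $n$ be sufficiently large. Let $\chi=2^h$ for an integer $0\le h\le n/\log^2n$, and put $r=\max(h,\lceil\log_2n\rceil)$. There is an explicit non-uniform MPS of bond dimension $\chi$, over an alphabet of size $8$, whose distribution $\pi$ satisfies
\[
F(P_n,\pi)\le\exp(-\epsilon^2n/r)
\]
for every u-MPS of bond dimension $D\le(1/4-\epsilon)n\chi$. In particular, the total variation distance between $P_n$ and $\pi$ tends to one.
\end{theorem}

We prove this in Appendix~\ref{app:uniform}. The statement concerns distributions, so the u-MPS is free to choose the signs or phases of its amplitudes. For these targets, sharing the cores increases the number of parameters by a factor of order $n$.

\subsection{Other Models and Prompts}

An HQMM with a $D$-dimensional memory \citep{monras2010} is a WFA with $D^2$ states, so it might be expected to memorize quadratically longer strings. The following shows that it cannot.

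\begin{corollary}
\label{cor:models}
The lower bounds of Theorem~\ref{thm:loss} hold for all models of the form
\[
P_n(w)\propto\Tr\big(Q_\ell\,\E_{w_1}\circ\cdots\circ\E_{w_n}(Q_r)\big),
\]
where the $\E_a$ are completely positive maps on $D\times D$ matrices and $Q_\ell,Q_r$ are positive semidefinite. This includes HQMM and $D$-state HMM conditioned on length. The same bounds, divided by two, hold for $P_n(w)\propto f(w)$ whenever $f$ is a $D$-state WFA that is non-negative on $\Sigma^n$.
\end{corollary}

The proof is in Appendix~\ref{app:loss}. Since the boundary conditions are arbitrary, the bounds also survive prompting. Running the sampler of \citet{miller2021} on a regular expression $p\Sigma^nq$ only changes $\alpha$ and $\omega$, so no prefix $p$ and suffix $q$, however long, can make the model fill the blank with $s$ more often than Theorem~\ref{thm:loss} allows. The lower bounds apply as well to the distribution over strings of all lengths, which gives $s$ probability at most $P_n(s)$.

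\section{Conclusion}

We have shown that the length of a typical string which a u-MPS can memorize is proportional to its bond dimension, and hence to the square root of its number of parameters. Beyond this length the optimal loss follows a logarithmic law, which a bigram model matches up to a constant factor. The same argument shows that weight sharing can cost a factor of order $n$ in bond dimension.

Three questions remain open. We have located the threshold for memorization only between $n/4$ and $n/2$. For $D=n^\beta$ with $1/2<\beta<1$, the limiting loss relative to guessing lies between $1-\beta$ and $(1-\beta)/\beta$, which leaves room for interference to help by a constant factor. Finally, we do not know whether approximately memorizing $m$ independent strings of length $n$ under $P_n$ requires $D$ of order $mn$. Rewiring several strings at once preserves only their total length, so this seems to need a further idea.

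\appendix

\section{Rewiring Matrices}
\label{app:rewiring}

Fix $n$, $r$ and $k$, and let $\#$ be a symbol outside $\Sigma$. We use $2k$ \emph{ports}, named $1,\ldots,k$ and $1',\ldots,k'$.

A \emph{row} consists of a permutation $\sigma\in S_k$ and strings $u_1,\ldots,u_k\in\Sigma^*$, each of length at least $r$. We view it as a set of arcs $i\to\sigma(i)'$ with labels $u_i$.

A \emph{column} consists of a permutation $\tau\in S_k$ and strings $x_1,\ldots,x_k$, viewed as arcs $j'\to\tau(j)$ with labels $x_j$. Exactly one label has the form $z\#y$, with $y,z\in\Sigma^*$ and $|z|\ge r$. The others belong to $\Sigma^*$ and have length at least $r$.

We consider only rows and columns containing at most $n$ characters of $\Sigma$, so there are finitely many. The arcs of a row and a column together form a union of directed cycles. We call the pair \emph{compatible} if there is just one cycle and it carries exactly $n$ characters of $\Sigma$. Reading around this cycle from $\#$ then spells a string $w\in\Sigma^n$. The rewiring matrix $M$ of a u-MPS has entry $f(w)$ at each compatible pair, and zero elsewhere.

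\begin{lemma}
\label{lem:bijection}
Compatible pairs are in bijection with triples $(w,c,\lambda)$, where $w\in\Sigma^n$, $c$ is a cut pattern, and $\lambda$ assigns the ports $1,\ldots,k$ bijectively to $c_1,c_3,\ldots,c_{2k-1}$ and the ports $1',\ldots,k'$ bijectively to $c_2,c_4,\ldots,c_{2k}$. Consequently, if $N$ is the number of cut patterns, then
\[
\|M\|_F^2=k!^2N\Z_n.
\]
\end{lemma}

\begin{proof}
Start at $\#$ and follow the cycle. We first read $y$, then visit unprimed and primed ports alternately, and finally read $z$. Let $c_t$ be the number of characters read on reaching the $t$th port, and let $\lambda$ record its name. The conditions on the lengths of the labels say precisely that $c$ is a cut pattern. Conversely, cutting the cyclic string $\#w$ at the places $c$, and naming the cuts by $\lambda$, recovers the row and the column. There are $k!^2$ choices of $\lambda$, so each $w$ occurs in $k!^2N$ entries.
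\end{proof}

The next lemma is the upper bound of \citet{raz1995}, in a slightly weaker form. We include a determinant proof in the style of \citet{bodlaender2015}.

\begin{lemma}
\label{lem:cycle}
Let $C$ be the matrix indexed by $S_k\times S_k$ with $C_{\sigma,\tau}=1$ if $\tau\circ\sigma$ is a $k$-cycle, and $C_{\sigma,\tau}=0$ otherwise. Then $\rank C\le4^k$.
\end{lemma}

\begin{proof}
The case $k=1$ is immediate. For $k\ge2$, define a $(k-1)\times k$ matrix $X$ and a $k\times(k-1)$ matrix $Y$ by $X_{ij}=\mathbf 1[\sigma(i)=j]$ and $Y_{ji}=\mathbf 1[\tau(j)=i]$. Then $XY$ is the permutation matrix of $\tau\circ\sigma$ with its last row and column removed.

If $\tau\circ\sigma$ is a $k$-cycle, then $XY$ is nilpotent and $\det(I-XY)=1$. Otherwise some cycle avoids $k$. Its indicator vector is fixed by $XY$, so $\det(I-XY)=0$. Expanding in principal minors and applying the Cauchy--Binet formula gives
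\[
C_{\sigma,\tau}=\det(I-XY)=\sum_{|J|=|K|}(-1)^{|J|}\det X_{J,K}\,\det Y_{K,J},
\]
where $J\subseteq\{1,\ldots,k-1\}$ and $K\subseteq\{1,\ldots,k\}$. There are fewer than $4^k$ terms, each a function of $\sigma$ times a function of $\tau$.
\end{proof}

\begin{lemma}
\label{lem:rank}
The rewiring matrix of a u-MPS of bond dimension $D$ has rank at most $n(2D)^{2k}$.
\end{lemma}

\begin{proof}
Set $\A(\#)=\omega\alpha^T$. For any row and column, compatible or not, consider the contraction
\[
\sum_{a,b\in\{1,\ldots,D\}^k}\Big(\prod_{i=1}^k\A(u_i)_{a_i,b_{\sigma(i)}}\Big)\Big(\prod_{j=1}^k\A(x_j)_{b_j,a_{\tau(j)}}\Big).
\]
The first product depends only on the row and the second only on the column, so these numbers form a matrix of rank at most $D^{2k}$. For a compatible pair, the contraction is the trace of the product of the matrices around the cycle, namely $\Tr(\A(w)\omega\alpha^T)=f(w)$.

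We obtain $M$ by multiplying this matrix entrywise by two indicators. The first indicates that the arcs form one cycle, which happens exactly when $\tau\circ\sigma$ is a $k$-cycle. It is obtained from $C$ by repeating rows and columns, so its rank is at most $4^k$. The second indicates that the row and column have $n$ characters in total. Its rank is at most $n$, since it depends on the row only through $\sum_i|u_i|\in\{1,\ldots,n\}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}
\label{app:general}

We apply Equation~\ref{eq:holder} to $M$ and a test matrix $B$ built from the target distribution.

\paragraph{The test matrix.}
Choose $\psi:\Sigma^n\to\C$ with $|\psi(w)|=\sqrt{\pi(w)}$ and $\overline{\psi(w)}f(w)=\sqrt{\pi(w)}\,|f(w)|$. Let $B$ have entry $\psi(w)$ at the compatible pair $(w,c,\lambda)$ when $c$ is contained in $G$, and let all its other entries be zero. If $N_G$ is the number of cut patterns contained in $G$, then Lemma~\ref{lem:bijection} gives
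\begin{equation}
\label{eq:overlap}
\langle B,M\rangle=k!^2N_G\sqrt{\Z_n}\,F(P_n,\pi).
\end{equation}

\paragraph{Its operator norm.}
We claim that the row of a nonzero entry of $B$ determines $(c,\lambda)$, and so does its column. Such an entry has $\pi(w)>0$, and all its cuts are anchors. The first $r$ characters of $u_i$ therefore lie in $W_p$ for exactly one $p\in G$. Port $i$ must be at place $p$, and port $\sigma(i)'$ at place $p+|u_i|$. This locates every port from the row alone.

In the same way, the first $r$ characters of $x_j$ determine the place $p$ of port $j'$. Port $\tau(j)$ is at place $|y|$ if $x_j=z\#y$, and at place $p+|x_j|$ otherwise. This locates every port from the column alone, and proves the claim.

For fixed $(c,\lambda)$, the entries obtained as $w$ varies form a copy of $\psi^{(c)}$. By the claim, different copies have their nonzero entries in disjoint sets of rows and of columns. Replacing entries by their absolute values cannot decrease the operator norm, so Equation~\ref{eq:flat} gives
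\begin{equation}
\label{eq:opnorm}
\|B\|_{\op}=\max_{c\subseteq G}\|\psi^{(c)}\|_{\op}\le\max_{c\subseteq G}\big\|(\sqrt\pi)^{(c)}\big\|_{\op}\le\chi^{-k}.
\end{equation}

\paragraph{Counting cut patterns.}
For $m>2kr$, the number of ways to choose $2k$ of $m$ consecutive integers, with gaps of at least $r$, is
\[
\nu(m)=\binom{m-(2k-1)(r-1)}{2k}=\frac1{(2k)!}\prod_{j=0}^{2k-1}(m-t_j),
\]
where $t_j=(2k-1)(r-1)+j<2kr$. Thus $N=\nu(n-r+1)\le\nu(n)$. If two elements of $G$ are at least $r$ apart in its sorted list, then their values differ by at least $r$. Hence $N_G\ge\nu(g)>0$. Since $g\le n$, the function $t\mapsto(n-t)/(g-t)^2$ is increasing for $t<g$, and so
\begin{equation}
\label{eq:count}
\frac N{N_G^2}\le(2k)!\left(\frac{n-2kr}{(g-2kr)^2}\right)^{2k}.
\end{equation}

\paragraph{Combining the bounds.}
Substituting Equations~\ref{eq:overlap} and~\ref{eq:opnorm} and Lemmas~\ref{lem:bijection} and~\ref{lem:rank} into Equation~\ref{eq:holder} gives
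\[
k!^4N_G^2\,\Z_n\,F(P_n,\pi)^2\le\chi^{-2k}\cdot n(2D)^{2k}\cdot k!^2N\Z_n.
\]
Equation~\ref{eq:general} now follows from Equation~\ref{eq:count} and $(2k)!/k!^2\le2^{2k}$. \qed

\paragraph{An asymptotic form.}
Suppose that $g=(1-o(1))n$ and $r=o(n/\log n)$. Fix $0<\theta<1$, take $k=\lfloor\theta n/(2r)\rfloor$, and assume Equation~\ref{eq:flat} for this $k$. Then $2kr=(\theta+o(1))n$ and $\log n=o(k)$, so Equation~\ref{eq:general} becomes
\begin{equation}
\label{eq:asymptotic}
-\log F(P_n,\pi)^2\ \ge\ (\theta+o(1))\,\frac nr\left(\log\frac{(1-\theta)n\chi}{4D}-o(1)\right).
\end{equation}
The error terms do not depend on $D$ or on the u-MPS. If $D\le(1/4-\epsilon)n\chi$ and $\theta=2\epsilon$, then
\begin{equation}
\label{eq:margin}
\log\frac{(1-\theta)n\chi}{4D}\ge\log\frac{1-2\epsilon}{1-4\epsilon}\ge\log(1+2\epsilon)\ge\frac{3\epsilon}2,
\end{equation}
where the last step uses $\epsilon<1/4$.

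\section{Proof of Theorem~\ref{thm:loss} and Corollary~\ref{cor:models}}
\label{app:loss}

We first analyze the bigram model that supplies the upper bounds.

\begin{lemma}
\label{lem:bigram}
Let $d\le D\le n$, and let $b$ be the largest integer with $bd^b\le D$. For a uniformly random $s\in\Sigma^n$, with probability at least $1-1/(4\lfloor n/b\rfloor)$,
\[
\Loss_D(s)\le\frac nb\log\Big(3+\frac{4dn}D\Big).
\]
\end{lemma}

\begin{proof}
Put $m=\lfloor n/b\rfloor$ and $j_0=(m+1)b-n\in\{1,\ldots,b\}$. Prepend $j_0$ fixed characters to $s$, and split the result into blocks $v_0,\ldots,v_m\in\Sigma^b$. Let $m_{uv}$ count the indices $1\le i\le m$ with $(v_{i-1},v_i)=(u,v)$, and put $m_u=\sum_vm_{uv}$. Define $T(u,v)=m_{uv}/m_u$ when $m_u>0$, and $T(u,v)=0$ otherwise.

Our u-MPS has the $bd^b$ basis states $(u,j)$, with $u\in\Sigma^b$ and $1\le j\le b$. For $j<b$, there is a transition of amplitude $1$ from $(u,j)$ to $(u,j+1)$, reading the $(j+1)$th character of $u$. There is also a transition of amplitude $\sqrt{T(u,v)}$ from $(u,b)$ to $(v,1)$, reading the first character of $v$. The vector $\alpha$ is the basis vector $(v_0,j_0)$, and $\omega$ is the all-ones vector.

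A path of length $n$ from the initial state finishes $v_0$ and then spells $m$ complete blocks. It is therefore determined by the string it spells, and its squared amplitude is the product of the corresponding entries of $T$. The rows of $T$ sum to at most one, so $\Z_n\le1$. Since $T(v_{i-1},v_i)\ge1/m_{v_{i-1}}$, Jensen's inequality gives
\[
-\log P_n(s)\le\sum_um_u\log m_u\le m\log\Big(\frac1m\sum_um_u^2\Big)=m\log\Big(1+\frac{2K}m\Big),
\]
where $K$ counts the pairs $0\le i<j<m$ with $v_i=v_j$.

The blocks are independent, and all except $v_0$ are uniform. The events $v_i=v_j$ are thus pairwise independent and each has probability $d^{-b}$. It follows that $K$ has mean $\mu=\binom m2d^{-b}$ and variance at most $\mu$. By Chebyshev's inequality,
\[
\Pr[K>2\mu+m]\le\frac\mu{(\mu+m)^2}\le\frac1{4m}.
\]
Outside this event, $1+2K/m\le3+2md^{-b}$. Finally, the maximality of $b$ gives $D<(b+1)d^{b+1}\le2d\cdot bd^b$, so $md^{-b}\le2dn/D$.
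\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Let $s$ be uniformly random, and take $r=\lceil\log_d(n\log n)\rceil=(1+o(1))\log_dn$. Two substrings of length $r$ at different positions agree with probability $d^{-r}$, even if they overlap, as one sees by revealing the characters of the later substring from left to right. The expected number of agreeing pairs is therefore at most $n/(2\log n)$. By Markov's inequality, with probability $1-o(1)$ the string has $g=(1-o(1))n$ distinct substrings of length $r$.

For such a string, let $\pi$ be concentrated on $s$, choose one anchor for each distinct substring, and set $\chi=1$. Since $F(P_n,\pi)^2=P_n(s)$, Equation~\ref{eq:asymptotic} gives, for every fixed $0<\theta<1$,
\begin{equation}
\label{eq:lower}
\Loss_D(s)\ge(\theta+o(1))\,\frac n{\log_dn}\left(\log\frac{(1-\theta)n}{4D}-o(1)\right).
\end{equation}

For (a), take $\theta=2\epsilon$. The logarithm in parentheses is at least $3\epsilon/2$ by Equation~\ref{eq:margin}, and it differs from $\log(n/D)$ by a constant. It is therefore at least a positive constant times $\log(n/D)$, which proves the lower bound. If $D\ge\sqrt n$, the upper bound follows from Lemma~\ref{lem:bigram}, since $b=\Theta(\log n)$ and $n/D\ge4$. If $D<\sqrt n$, it follows from $\Loss_D(s)\le n\log d$.

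For (b), we have $\log(n/D)\to\infty$. Letting $\theta$ approach one in Equation~\ref{eq:lower} gives the lower bound in Equation~\ref{eq:law}. The upper bound follows from Lemma~\ref{lem:bigram}, because $b=(1-o(1))\log_dD$ and $\log(3+4dn/D)=(1+o(1))\log(n/D)$. The two bounds agree asymptotically when $D=n^{1-o(1)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:models}]
Decomposing $Q_\ell$ and $Q_r$ into positive semidefinite terms of rank one expresses $P_n$ as a convex combination of normalized models with rank-one boundaries. It suffices to bound the probability of $s$ in each of these.

Write $\E_a(X)=\sum_{e\in H}\A(a,e)X\A(a,e)^\dagger$ for a finite set $H$. With rank-one boundaries, $P_n$ is the marginal on $\Sigma^n$ of the distribution $P'_n$ of a u-MPS of bond dimension $D$ over $\Sigma\times H$. We may assume $P_n(s)>0$. Let $\pi$ be $P'_n$ conditioned on its $\Sigma$ components spelling $s$. Then $F(P'_n,\pi)^2=P_n(s)$, and every set of anchors for $s$ is a set of anchors for $\pi$. Theorem~\ref{thm:general} with $\chi=1$ therefore gives the same bound as before, and Equation~\ref{eq:lower} follows. An HMM with non-negative matrices $T(a)$ is the special case with diagonal boundaries and Kraus operators $\sqrt{T(a)_{ij}}\,e_ie_j^T$.

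Finally, if a WFA $f$ is non-negative on $\Sigma^n$, then
\[
\left(\frac{f(s)}{\sum_wf(w)}\right)^2\le\frac{f(s)^2}{\sum_wf(w)^2}.
\]
The right side is the probability of $s$ under the u-MPS with the same parameters, so the loss of the WFA is at least $\Loss_D(s)/2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:fold} and Theorem~\ref{thm:uniform}}
\label{app:uniform}

\begin{proof}[Proof of Proposition~\ref{prop:fold}]
Put $m=\lfloor n/2\rfloor$ and consider the walk
\[
q_0,q_1,\ldots,q_n=0,1,\ldots,m,m,m-1,\ldots,2m+1-n.
\]
Its $n$ directed edges are distinct. Every edge except the loop at $m$ changes the parity of the vertex. Since $n+q_n$ is odd, any walk of length $n$ from $0$ to $q_n$ along these edges must use the loop. Doing so takes at least $m+1+(m-q_n)=n$ steps, with equality only for the displayed walk.

Let the given MPS have cores $\A^{(i)}(a)$ and boundary vectors $\alpha_0,\omega_0$. Define
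\[
\A(a)=\sum_{i=1}^ne_{q_{i-1}}e_{q_i}^T\otimes\A^{(i)}(a),\qquad\alpha=e_0\otimes\alpha_0,\qquad\omega=e_{q_n}\otimes\omega_0.
\]
By uniqueness of the walk, $\alpha^T\A(w)\omega=\alpha_0^T\A^{(1)}(w_1)\cdots\A^{(n)}(w_n)\omega_0$ for every $w\in\Sigma^n$. A single string is represented by a non-uniform MPS with $\chi=1$, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $s$ be the first $n$ bits of a binary de Bruijn sequence of order $\lceil\log_2n\rceil$. Its substrings of length $r$ are all distinct. Let $b_{1-h},\ldots,b_n$ be independent uniform bits, and let $\pi$ be the distribution of the string over $\{0,1\}^3$ with characters
\[
w_i=(s_i,\,b_i,\,b_{i-h}),\qquad 1\le i\le n.
\]
Thus each character repeats a random bit seen $h$ positions earlier. Take a non-uniform MPS whose bond at place $i$ stores $(b_{i-h+1},\ldots,b_i)$, whose cores have entry one for consistent transitions and zero otherwise, and whose boundary vectors are all ones. Each string in the support of $\pi$ has exactly one consistent assignment of the bonds, and every other string has none. This MPS has bond dimension $\chi=2^h$ and distribution $\pi$.

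By the choice of $s$, the set $G=\{r,\ldots,n-r\}$ is a set of $r$-anchors, and $g=(1-o(1))n$. To verify Equation~\ref{eq:flat}, fix a cut pattern $c$ contained in $G$. All $2k+1$ pieces of the string have length at least $r\ge h$. For each cut $c_t$, the $h$ bits $b_i$ with $c_t-h<i\le c_t$ therefore appear both in the piece just before the cut and in the piece just after it. One of these pieces belongs to the row index of $(\sqrt\pi)^{(c)}$, and the other to its column index.

Altogether, $2kh$ distinct bits can be read from either index. Grouping rows and columns by the values of these bits makes $(\sqrt\pi)^{(c)}$ block diagonal. The squared Frobenius norm of a block is the probability of the corresponding values, namely $2^{-2kh}=\chi^{-2k}$. This proves Equation~\ref{eq:flat}.

For large $n$ we have $r\le n/\log^2n$. Equations~\ref{eq:asymptotic} and~\ref{eq:margin} now give $-\log F(P_n,\pi)^2\ge(3-o(1))\epsilon^2n/r$, uniformly in $h$. This is at least $2\epsilon^2n/r$ when $n$ is sufficiently large.
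\end{proof}

\end{document}
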